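# Exact semi-blind deblurring from nonnegativity, for images with random dark pixels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semi-blind deblurring the blurred image and the kernel are measured with errors of sizes $\delta$ and $\epsilon$. The regularization theory for the model of Buccini, Donatelli and Ramlau requires both errors to vanish. We show that the nonnegativity and flux constraints of that model can remove the kernel error altogether.

The setting is periodic convolution on $N$ pixels, with a kernel supported in a known $s\times s$ window. The image is an arbitrary nonzero scene in which each pixel is set to zero independently with a fixed probability $p\in(0,1)$. The positions of these pixels are unknown. For every kernel, once $N$ exceeds a bound determined by the kernel, by $p$ and by the mean brightness, a Lipschitz error bound holds with high probability on an explicit neighbourhood of the kernel. With suitable parameters, global minimizers of the model then have error $O(\delta)$ while $\epsilon$ stays fixed below an explicit level.

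For a parabolic motion blur, $N$ need only be polynomial in $s$. For well-conditioned kernels we determine the worst-case threshold for $\log N$, up to an explicit error term, as a relative entropy $I(k)$. For a core-and-halo kernel this threshold is asymptotically sharp and of order $s^2$.

## 1 Introduction

### 1.1 The problem at hand

Our subject is the equation

$$k*f=g,$$

in which

- $f$ is the image to be restored;
- $g$ is the blurred image;
- $k$ is the point spread function.

Only approximations $g_\delta$ and $k_\epsilon$ are available, with errors at most $\delta$ and $\epsilon$. The reason for treating $k$ as an unknown is the hope that the blurred image will correct $k_\epsilon$. We ask when the physical constraints of nonnegativity and conservation of flux are enough to correct it completely.

Some information on $k$ is needed, because $g$ is also explained by no blur at all. Some information on $f$ is needed too. If $f>0$ and convolution with $k$ is invertible, then every kernel near $k$ explains $g$ with a positive image.

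### 1.2 Inspiring work

Building on Bleyer and Ramlau [2], Buccini, Donatelli and Ramlau [4] minimize

$$J(k',f')=\|k'*f'-g_\delta\|^2+\gamma\|k'-k_\epsilon\|^2+\alpha^{\rm E}\|f'\|^2+\alpha^{\rm TV}\|f'\|_{TV}+\beta\|k'\|_{TV}.$$

For deblurring they impose nonnegativity and flux constraints on both unknowns. They prove a regularization property as $\delta$ and $\epsilon$ tend to zero. Their experiment, however, has 80% noise in the kernel and 1% in the data, and it gains about 10 dB over restoration with $k_\epsilon$. This suggests studying $\delta\to0$ with $\epsilon$ fixed.

Over Sobolev classes, the minimax error depends on both noise levels [6]. Exact recovery is known under other kinds of information: finite supports in two dimensions [11], random or generic subspaces [1, 12, 15], or a density of nonzero pixels that vanishes as the kernel grows [10]. The following works are closest to ours.

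- Sun and Donoho [17] turn a rough kernel into an exact one by $\ell^1$ minimization over inverse filters, for Bernoulli–Gaussian signals and invertible filters.
- Feigin, Kratz and Resnick [9] use positivity to estimate moving averages of fixed order with i.i.d. innovations.
- Nonnegativity is known to give uniqueness in linear problems [16] and in matrix factorization [7]. Dark pixels are used empirically for blind deblurring in [14].

### 1.3 Contribution

We assume periodic boundary conditions, a known window containing the kernel, and independently placed dark pixels. The other pixel values are arbitrary in $[0,1]$. The dark fraction may be any fixed number in $(0,1)$, and the kernel need not be invertible. We prove the following.

- For every kernel and large enough $N$, the constraints give a Lipschitz error bound near $k$ (Theorem 4). The required $N$ is governed by the overlap of the kernel with its translates.
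- Near an invertible kernel such a bound holds once $\log N$ exceeds $I(k)$ by an explicit error term. For a uniform scene it fails below $I(k)$ (Theorem 5).
- Whenever the bound holds, global minimizers of $J$ have error $O(\delta)$ for small fixed $\epsilon$ and suitable parameters (Theorem 6).

The idea is as follows. Suppose $f'=\varphi*f$ and $k=\varphi*k'$, and let $c\le1$ be the mass that $k'$ puts on the support of $k$. We average the patches of $f$ around its dark pixels, with nonnegative weights chosen so that the average patch has a shape adapted to $k'$. The same weights then give $f'$ an average proportional to $1-1/c\le0$. So $f'$ must vanish on the dark pixels as well, and this forces $f'=f$. The quantity $I(k)$ measures how rare the necessary patches are.

## 2 The model

### 2.1 Formulation

Let $G=(\mathbb Z/n\mathbb Z)^2$, $N=n^2$ and $W=\{0,\dots,s-1\}^2$, with $2\le s\le n/2$. Images and filters are real functions on $G$.

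For images we use averages: $\langle u,v\rangle=N^{-1}\sum uv$, $\|u\|_1=N^{-1}\sum|u|$ and $\|u\|_2^2=\langle u,u\rangle$. For filters we use sums, written $(a,b)$, $|a|_1$ and $|a|_2$. The unit impulse is $\mathbf e$. The Fourier transform is normalized by $\hat{\mathbf e}=1$, so that $|a|_2^2=N^{-1}\sum|\hat a|^2$. Put $(a\star y)(d)=\sum_xa(x)y(x+d)$. Then

$$(\varphi*a,y)=(\varphi,a\star y),\qquad \|a*u\|_2\le\sqrt N\,|a|_2\|u\|_1 .$$

The admissible kernels form the set

$$\Omega_{\mathbf k}=\Big\{k'\ge0:\ \operatorname{supp}k'\subset W,\ \textstyle\sum k'=1\Big\}.$$

**Assumption.**

(a) $k\in\Omega_{\mathbf k}$ is fixed, and $K$ is its support.

(b) $f=Fm$, where the scene $F:G\to[0,1]$ is fixed and has mean $\mu>0$.

(c) The variables $m(x)$ are independent. They equal $0$ with probability $p\in(0,1)$ and $1$ with probability $q=1-p$.

We write $Z=\{m=0\}$ and $\xi=m-q$, so that $1_Z=p-\xi$. Neither $K$ nor $Z$ is given to the reconstruction method. Constants $C,c>0$ depend only on $p$.

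**Definition.** The *error bound* holds on a set $\mathcal N\subset\Omega_{\mathbf k}$ with constant $\Gamma$ if

$$\|f'-f\|_1+|k'-k|_2\le\Gamma\,\|k'*f'-k*f\|_2\qquad\text{for all }k'\in\mathcal N,\ f'\ge0. \tag{EB}$$

The overlap of $k$ with its translates is described by

$$a_k=k\star1_K,\qquad E=|a_k|_2^2,\qquad \rho=1-\max_{d\ne0}a_k(d).$$

We have $0\le a_k\le1$, $a_k(0)=1$ and $1\le E\le|K|$. Since $n\ge2s$, no nonzero shift maps $K$ into itself, so $\rho\ge\min_Kk>0$. Define

$$\mathcal N(k)=\big\{k'\in\Omega_{\mathbf k}:\ |k'-k|_1\le\rho/2,\ \ |(k'-k)\star1_K|_2\le\sqrt E\big\}.$$

The difference $k'-k$ sums to zero and its negative part lives on $K$. Hence $|k'-k|_1\le2\sqrt{|K|}\,|k'-k|_2$, and $\mathcal N(k)$ contains every $k'\in\Omega_{\mathbf k}$ with

$$|k'-k|_2\le\min\Big\{\frac{\rho}{4\sqrt{|K|}},\frac{\sqrt E}{|K|}\Big\}. \tag{1}$$

Finally, for $\pi:G\to[0,1]$ let

$$\mathcal D(\pi)=\sum_d\Big[\pi(d)\log\frac{\pi(d)}q+(1-\pi(d))\log\frac{1-\pi(d)}p\Big].$$

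The standard bounds for relative entropy give $2|\pi-q|_2^2\le\mathcal D(\pi)\le|\pi-q|_2^2/(pq)$.

### 2.2 Theoretical analysis

We use four standard facts, valid for $H\ge2$. The first follows from [13, Theorem 10.21]. The others are in [3, Chapters 2, 6 and 11].

- **(T1)** If $S$ is a polynomial of degree at most three in $m$, then $|S-\mathbb ES|\le CH^{3/2}(\operatorname{Var}S)^{1/2}$ with probability at least $1-e^{-H}$.
- **(T2)** Let $m^j$ be $m$ with pixel $j$ flipped. If $\sum_j(S(m^j)-S(m))^2\le v$ for all $m$, then $|S-\mathbb ES|\le\sqrt{2vH}$ with probability at least $1-2e^{-H}$. The upper deviation bound also holds, with $v=1$, for convex functions that are $1$-Lipschitz in the Euclidean norm.
- **(T3)** If $X_i\le b$ are independent, $b>0$ and $\sum\mathbb EX_i^2\le v$, then $\sum(X_i-\mathbb EX_i)\le\sqrt{2vH}+bH$ with probability at least $1-e^{-H}$.
- **(T4)** For a bounded set of images, $\mathbb E\sup_u\langle\xi,|u|\rangle\le\mathbb E\sup_u\langle\varsigma,u\rangle$, where $\varsigma$ consists of independent random signs. This is symmetrization followed by contraction.

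Fix $H\ge\log N$. Call an event *likely* if its probability is at least $1-CN^2e^{-H}$.

Let $B=-B$ be a fixed set of nonzero frequencies, possibly empty, and put $\zeta=|B|/N$. The orthogonal projection $\Pi$ onto these frequencies is convolution with a filter $\mathbf e_B$, and $|\mathbf e_B|_2^2=\mathbf e_B(0)=\zeta$. In the next two lemmas $\psi$ is a fixed filter with

$$\textstyle\sum\psi=0,\qquad|\hat\psi|\le1,\qquad\hat\psi=0\text{ on }B,\qquad\sigma:=|\psi|_2\le1. \tag{2}$$

The first lemma says that a filtered copy of $f$ is controlled by its values on the dark pixels.

**Lemma 1.** *There is a constant $C_*\ge1$ with the following property. If $C_*H^3\sqrt\zeta\le\mu$, it is likely that every $u=T\psi*f+b$ with $T\ge0$ and $b\in\operatorname{Ran}\Pi$ satisfies*

$$\|u\|_1+T\sigma\le\frac{C_*H^3}{\mu}\big(\|u1_Z\|_1+TN^{-1/4}\big).$$

*Proof.* Put $\psi^\circ=\psi-\psi(0)\mathbf e$ and

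$$X=\psi^\circ*\xi,\qquad Y=\psi^\circ*(F\xi),\qquad Y_0=q\,\psi^\circ*F.$$

Then $|\hat\psi^\circ|\le2$ and $\|Y_0\|_2\le2$. On $Z$ we have $\psi*f=Y_0+Y$. We claim that the following estimates are likely:

$$\|X\|_\infty+\|\psi*(F\xi)\|_\infty\le CH^{3/2}\sigma, \tag{3}$$

$$\|\Pi1_Z\|_\infty\le CH^{3/2}\sqrt\zeta,\qquad\|\Pi(1_ZX)\|_\infty\le CH^{3/2}\sigma\sqrt\zeta, \tag{4}$$

$$|\langle1_Z,\psi*f\rangle+pq\mu\psi(0)|\le CH^{3/2}N^{-1/2}, \tag{5}$$

$$\big|\langle1_ZX,\psi*f\rangle-p^2q\mu|\psi^\circ|_2^2\big|\le CH^{3/2}N^{-1/2}. \tag{6}$$

Since $X(x)$ and $Y(x)$ do not involve $m(x)$, all the quantities inside the norms and absolute values have mean zero. By (T1) it suffices to bound their variances.

A sum $\sum c(x_1,\dots,x_j)\xi(x_1)\cdots\xi(x_j)$ over distinct indices has variance at most $j!\sum c^2$. Repeated indices are removed by $\xi^2=pq+(p-q)\xi$. This gives (3). It also gives (4), because

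$$\Pi1_Z=-\Pi\xi,\qquad\Pi(1_ZX)=-p\psi(0)\Pi\xi-\Pi(\xi X).$$

For (5) and (6), expand $\langle p-\xi,Y_0+Y\rangle$ and $\langle(p-\xi)X,Y_0+Y\rangle$.

- The terms $\langle1,Y\rangle$, $\langle\xi,Y_0\rangle$ and $\langle X,Y_0\rangle$ have the form $\langle\xi,w\rangle$ with $w$ deterministic and $\|w\|_2\le4$.
- In $\langle\xi,Y\rangle$, $\langle X,Y\rangle$ and $\langle\xi X,Y_0\rangle$, the coefficient of $\xi(x)\xi(x')$ is bounded by $N^{-1}$ times, respectively, $|\psi^\circ(x-x')|$, $|(\psi^\circ\star\psi^\circ)(x-x')|$ and $|Y_0(x)\psi^\circ(x-x')|$.
- In $\langle\xi X,Y\rangle$, the coefficient of $\xi(x)\xi(x')\xi(x'')$ is bounded by $N^{-1}|\psi^\circ(x-x')\psi^\circ(x-x'')|$. The terms with $x'=x''$ produce linear coefficients bounded by $N^{-1}$.

In each case the squared coefficients sum to at most $C/N$. This proves the claim.

Now pair $u$ with $1_Z$ and with $1_ZX$. Since $b=\Pi u$, we have $\langle w,b\rangle=\langle\Pi w,u\rangle$ for every $w$. With $U=\|u1_Z\|_1+\sqrt\zeta\|u\|_1$, estimates (3)–(6) give

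$$T\mu|\psi(0)|\le CH^{3/2}(U+TN^{-1/2}),\qquad T\mu|\psi^\circ|_2^2\le CH^{3/2}(\sigma U+TN^{-1/2}).$$

Multiply the first inequality by $|\psi(0)|\le\sigma$ and add the second. If $\sigma\ge N^{-1/4}$, division by $\sigma$ yields

$$T\sigma\le CH^{3/2}\mu^{-1}(U+TN^{-1/4}). \tag{7}$$

For smaller $\sigma$, (7) is trivial.

It remains to control $\|u\|_1$. We use the contraction argument familiar from embeddings of subspaces of $L^1$ [18]. Let $F_\psi=q\,\psi*F$, so that $\Pi F_\psi=0$ and $\|F_\psi\|_2\le1$. Consider all $u_0=b+TF_\psi$ with

$$\sqrt\zeta\|u_0\|_1+TN^{-1/2}\le1 .$$

They satisfy $\|u_0\|_2\le\sqrt{\zeta N}\|u_0\|_1+T\le\sqrt N$. Hence $\sup\langle\xi,|u_0|\rangle$ is a convex $1$-Lipschitz function of $m$. Also

$$\langle\varsigma,u_0\rangle\le\|\Pi\varsigma\|_\infty\|u_0\|_1+T|\langle\varsigma,F_\psi\rangle|,$$

where $\mathbb E\|\Pi\varsigma\|_\infty\le\sqrt{2\zeta\log2N}$ and $\mathbb E|\langle\varsigma,F_\psi\rangle|\le N^{-1/2}$. By (T4), (T2) and homogeneity, it is likely that all $u_0=b+TF_\psi$ satisfy

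$$p\|u_0\|_1-\|u_01_Z\|_1=\langle\xi,|u_0|\rangle\le C\sqrt H\big(\sqrt\zeta\|u_0\|_1+TN^{-1/2}\big).$$

For large $C_*$, the term containing $\sqrt\zeta$ can be absorbed on the left. Since $u-u_0=T\psi*(F\xi)$, (3) gives

$$\|u\|_1\le C\big(\|u1_Z\|_1+H^{3/2}T\sigma+T\sqrt{H/N}\big).$$

Insert (7) and absorb the term $CH^3\mu^{-1}\sqrt\zeta\|u\|_1$. ∎

The second lemma selects dark pixels whose surroundings have a prescribed mean brightness profile $\pi$. That relative entropy is the price of such a selection is the principle behind the work of Dyer, Füredi and McDiarmid on random $0/1$ polytopes [8].

**Lemma 2.** *Let $\pi:G\to[0,1]$ satisfy $\pi(0)=0$ and $\pi=q$ outside a set $V$. For $\Lambda_1\ge2$ put*

$$M=\exp\big(\mathcal D(\pi)+C\sqrt{\mathcal D(\pi)\Lambda_1}+C\Lambda_1\big),$$

*and suppose $M\le N$. There is a random image $\ell$ with $0\le\ell\le M1_Z$ for which it is likely that $\|\Pi\ell\|_\infty\le M|V|\sqrt{2\zeta H}$ and*

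$$|\langle\ell,\psi*f\rangle-\mu(\psi,\pi)|\le\sigma e^{-\Lambda_1}\sqrt{|V|}+CH|V|^2\,\frac{\min\{M,|\psi|_1\sqrt M\}}{\sqrt N}.$$

*Proof.* Define the likelihood ratio

$$L(x)=\prod_{d\in V}\Big(\frac{\pi(d)}q\Big)^{m(x-d)}\Big(\frac{1-\pi(d)}p\Big)^{1-m(x-d)},\qquad\ell=L\,1_{\{L\le M\}}.$$

It vanishes outside $Z$ because $\pi(0)=0$.

Under the law with density $L(x)$, the variables $m(x-d)$ are independent with means $\pi(d)$. So $\log L(x)$ is a sum of independent terms bounded above by $C$, with total mean $\mathcal D(\pi)$. Their second moments sum to at most $C\mathcal D(\pi)$, because $r\log^2r\le C(r\log r-r+1)$ for $0\le r\le1/\min\{p,q\}$. By (T3), the event $L(x)>M$ has probability at most $e^{-\Lambda_1}$ under this law.

It follows that $\mathbb E[\ell(x)\xi(x-d)]$ is within $e^{-\Lambda_1}$ of $\pi(d)-q$ for $d\in V$. It is zero for $d\notin V$, and it does not depend on $x$. Since $\sum\psi=0$,

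$$|\mathbb E\langle\ell,\psi*f\rangle-\mu(\psi,\pi)|\le\sigma e^{-\Lambda_1}\sqrt{|V|}.$$

Flipping pixel $j$ changes $\langle\ell,\psi*f\rangle$ by at most

$$\frac1N\Big(M\sum_{d\in V}|(\psi*f)(j+d)|+|(\psi\star\ell)(j)|+M|V|\Big).$$

By (2), the squares of these bounds sum to at most $9M^2|V|^2/N$. So (T2) gives the first alternative in the minimum. In the same way, $(\Pi\ell)(x)$ has mean zero and its squared differences sum to at most $M^2|V|^2\zeta$. This gives the bound on $\Pi\ell$.

For the second alternative, fix $d$. The variable $\ell(x)f(x-d)$ lies in $[0,M]$, has second moment at most $M$, and depends only on the pixels $x-(V\cup\{d\})$. Greedy colouring splits $G$ into at most $(|V|+1)^2$ classes within which these pixel sets are disjoint. Apply (T3) with both signs to every class and every $d$. It is then likely that each average $N^{-1}\sum_x\ell(x)f(x-d)$ is within $CH|V|^2\sqrt{M/N}$ of its mean. Multiply by $|\psi(d)|$ and sum over $d$. ∎

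We now specify which profiles are useful.

**Definition.** Let $0<\theta\le1/2$ and $Q=C_*H^3/(\mu\theta)$. A *certificate* with margin $\theta$ for $k_1\in\Omega_{\mathbf k}$ is a triple $(y,\pi,V)$ such that

(a) $y=1$ on $K$, $y\le1$ on $W$, and $(k_1,y)\ge1/2$;

(b) $\pi$ and $V$ are as in Lemma 2;

(c) the profile $\pi_\theta=\theta q(1-\mathbf e)+(1-\theta)\pi$ satisfies

$$\Big|\pi_\theta-q\Big(1-\frac{k_1\star y}{(k_1,y)}\Big)\Big|_2\le\frac1{8Q}.$$

We associate with it the number $M$ of Lemma 2 for $\Lambda_1=\log(8Q\sqrt{|V|})$.

**Proposition 3.** *Let $k_1\ne k$ have a certificate with $M\le N$, and put $h_1=(k_1-k)/|k_1-k|_2$. Suppose that $\hat k_1\ne0$ and $|\hat h_1|\le D|\hat k_1|$ outside $B$, where $0<D<\infty$. Suppose also that, for a small enough constant $c$,*

$$Q\sqrt\zeta\,\big(s|y|_2+M|V|H^{3/2}\big)\le c. \tag{8}$$

*Let $\hat v=1/\hat k_1$ outside $B$ and $\hat v=0$ on $B$. Put $\psi=-v*h_1/D$ and*

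$$S=H^{3/2}N^{-1/4}+H|V|^2\min\{M,|\psi|_1\sqrt M\}N^{-1/2}.$$

*It is likely that, for all $t\ge0$ and all images $u$ that are nonnegative on $Z$,*

$$\|u\|_1+t\le CQ\big(M\|v*(k_1*u+t\,h_1*f)\|_2+tDS\big).$$

*Proof.* The filter $\psi$ satisfies (2), and $\psi*k_1=-(h_1-\Pi h_1)/D$. Since $|\hat h_1|\le s$, we have $|\Pi h_1|_2\le s\sqrt\zeta\le1/2$. Since $|\hat k_1|\le1$, it follows that $\sigma\ge1/(2D)$.

The constraints on the kernel enter through

$$(k_1,y)\le1=(k,y),$$

which says that $(h_1,y)\le0$. Using (c) and $\sum\psi=0$, we obtain

$$(\psi,\pi_\theta)\le\frac\sigma{8Q}+\frac{q\,(h_1-\Pi h_1,y)}{D\,(k_1,y)}\le\sigma\Big(\frac1{8Q}+4s\sqrt\zeta\,|y|_2\Big). \tag{9}$$

Put $T=tD$ and $r=v*(k_1*u+t\,h_1*f)$. Then

$$u':=u-r=T\psi*f+\Pi u.$$

Use the weight $w=\theta1_Z/p+(1-\theta)\ell$. By Lemma 2, (4), (5) and (9),

$$\langle w,u'\rangle\le T\sigma\Big(\frac1{4Q}+4s\sqrt\zeta\,|y|_2\Big)+CTS+CM|V|H^{3/2}\sqrt\zeta\,\|u'\|_1 .$$

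By (8), the right side is at most $(T\sigma+\|u'\|_1)/(2Q)+CTS$.

The weight $w$ is supported on $Z$ and is at least $\theta$ there. Since $u\ge0$ on $Z$, we have $\theta\|u1_Z\|_1\le\langle w,u\rangle$. Hence

$$\theta\|u'1_Z\|_1\le\langle w,u'\rangle+CM\|r\|_2 .$$

Lemma 1 applies to $u'$ by (8), and gives

$$\|u'\|_1+T\sigma\le\tfrac12(\|u'\|_1+T\sigma)+CQ(M\|r\|_2+TS).$$

The claim follows because $T\sigma\ge t/2$ and $\|u\|_1\le\|u'\|_1+\|r\|_2$. ∎

To treat all competing kernels at once we use a net. Given $\mathcal N\subset\Omega_{\mathbf k}$ and $\nu\in(0,1)$, choose a maximal $\nu$-separated subset of

$$\big\{\big(k',(k'-k)/|k'-k|_2\big):\ k'\in\mathcal N\setminus\{k\}\big\}.$$

It has at most $(C/\nu)^{2s^2}$ points. From now on $H=C_0s^3\log N$. We choose $C_0$ so large that likely events hold at all net points simultaneously, with probability at least $1-1/N$, whenever $\nu\ge s^{-2}(4n)^{-2s}N^{-2}$.

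Given $k'\in\mathcal N\setminus\{k\}$ and $f'\ge0$, let $(k_1,h_1)$ be the nearest net point, and write

$$u=f'-f,\qquad t=|k'-k|_2,\qquad\eta=k'*f'-k*f,\qquad\eta_1=k_1*u+t\,h_1*f.$$

Then $u\ge0$ on $Z$. Since $\eta=k'*u+(k'-k)*f$,

$$\|\eta_1\|_2\le\|\eta\|_2+\nu\sqrt N(\|u\|_1+t). \tag{10}$$

For the sets $\mathcal N$ used below, the case $k'=k$ of (EB) follows by continuity.

**Theorem 4 (Stability for every kernel).** *There is a constant $C$, depending only on $p$, with the following property. Under the Assumption, put*

$$A=\Big(\frac{s\,e^{E}\log N}{\rho\mu}\Big)^{C},$$

*and let $\tau$ be the largest number such that $|\hat k|<\tau$ at no more than $N/A$ frequencies. If $N\ge A^{10}$, then $\tau>0$, and with probability at least $1-1/N$ the bound* (EB) *holds on $\mathcal N(k)$ with $\Gamma=A^2/\tau$.*

In particular, $(k,f)$ is then the only nonnegative factorization of $g$ whose kernel lies in $\mathcal N(k)$. Note that $1/\tau$ never exceeds the condition number of deblurring with $k$ known.

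*Proof.* **Step 1: certificates.** Let $k_1\in\mathcal N(k)$, and take $y=1_K$ and $\theta=\rho/2$. Since $k_1-k$ sums to zero, $|k_1\star y-a_k|\le\rho/4$ pointwise. So $(k_1,y)\ge1-\rho/4$, and the function $b_1=(k_1\star y)/(k_1,y)$ satisfies

$$b_1(0)=1,\qquad0\le b_1(d)\le\frac{1-3\rho/4}{1-\rho/4}\le1-\theta\quad(d\ne0),\qquad|b_1|_2\le4\sqrt E.$$

Set $\pi(0)=0$ and

$$\pi(d)=q\Big(1-\frac{b_1(d)}{1-\theta}\Big)\qquad(d\neq0). \tag{11}$$

Then $\pi_\theta=q(1-b_1)$. We obtain a certificate with $V=W-W$ and $\mathcal D(\pi)\le CE$.

Choose the exponent in $A$ so large that $s$, $H$, $Q$, $M$, $|V|$, $1/\mu$ and all constants below are at most $A^{1/20}$.

**Step 2: a lower bound for $\tau$.** Let $P$ be a polynomial of degree less than $s$ with a coefficient of modulus at least $a$. Let $z_j$ be its roots. By Vieta's formulas, the modulus of its leading coefficient times $\prod\max\{1,|z_j|\}$ is at least $2^{-s}a$.

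Each $z_j$ lies within $1/n$ of at most one $n$-th root of unity. At the others, $|z-z_j|\ge\max\{1,|z_j|\}/(2n)$. So $|P|\ge a(4n)^{-s}$ at all but $s$ of the $n$-th roots of unity.

Some entry of $k$ is at least $s^{-2}$. Applying the bound in each variable gives $|\hat k|\ge s^{-2}(4n)^{-2s}$ outside at most $2sn\le N/A$ frequencies. Thus $s^{-2}(4n)^{-2s}\le\tau\le1$, and we may use the net with $\nu=\tau N^{-2}$.

**Step 3: the exceptional frequencies.** Fix a net point and write $t_1=|k_1-k|_2$. Let $B_0=\{|\hat k|<\tau\}$. Outside $B_0$ we have

$$\tau\le|\hat k_1|+t_1|\hat h_1|, \tag{12}$$

so $|\hat h_1/\hat k_1|\in[0,\infty]$ is well defined there. Let $B_1$ be a symmetric set of nonzero frequencies outside $B_0$ that carries the largest values of this quotient, with $N/A\le|B_1|\le2N/A$. Let $D\le\infty$ be the least value of the quotient on $B_1$, and put $B=B_0\cup B_1$.

Then $\zeta\le3/A$, so (8) holds. Also $D>0$, because $s^2\zeta<1$ prevents $\hat h_1$ from being supported on $B$. Proposition 3 therefore applies whenever $D<\infty$.

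Let $\Pi_1$ be the projection onto $B_1$. Define filters by $\hat a_1=1_{B_1}/\hat h_1$ and $\hat a_2=1_{B_1}\hat k_1/\hat h_1$. By (12) and the choice of $D$,

$$|\hat a_1|\le(D^{-1}+t_1)/\tau,\qquad|\hat a_2|\le D^{-1}.$$

The quadratic polynomial $\langle\Pi_1f,\xi\rangle$ has mean $pq\mu|B_1|/N$. Its variance is at most $C/N$, as in Lemma 1. So by (T1) it is likely that

$$\langle\Pi_1f,\xi\rangle\ge\frac{pq\mu}{2A},\qquad\|a_2\star\xi\|_\infty\le\frac{CH^{3/2}}D. \tag{13}$$

We work on the event that (13) holds at all net points, and that the conclusion of Proposition 3 holds at those with $D<\infty$.

**Step 4: conclusion.** Take $k'\ne k$ and $f'\ge0$. Convolution with $k'$ preserves the mean, so $\|f'\|_1\le1+\|\eta\|_2$. Hence $\|u\|_1+t\le4+\|\eta\|_2$, and (EB) is immediate if $\|\eta\|_2\ge5\tau A^{-2}$. Otherwise $\|u\|_1\le3$, and (10) gives $\|\eta_1\|_2\le6\tau A^{-2}$.

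We claim that $t_1\le2t+D^{-1}$. If $t\ge\nu$, then $t_1\le2t$. If $t<\nu$, then $t_1\le2\nu\le\tau/(2s)$. In that case (12) gives $|\hat k_1|\ge\tau/2$ outside $B_0$, so $D\le2s/\tau$ and $t_1\le D^{-1}$.

Pair the identity $t\,\Pi_1f=a_1*\eta_1-a_2*u$ with $\xi$. By (13),

$$\frac{t\mu}A\le C\Big((D^{-1}+t)\frac{\|\eta_1\|_2}\tau+\frac{H^{3/2}\|u\|_1}D\Big).$$

The term containing $t$ on the right can be absorbed. Since $t>0$, we conclude that $D<\infty$ and

$$tD\le A^{5/4}\big(\|\eta_1\|_2/\tau+\|u\|_1\big). \tag{14}$$

By (12) and (14), $|\hat v|\le(1+t_1D)/\tau\le10A^{5/4}/\tau$. Also $S\le A^{-2}$, because $N\ge A^{10}$. Proposition 3 and (14) now give

$$\|u\|_1+t\le11A^{7/5}\|\eta_1\|_2/\tau+\tfrac14\|u\|_1 .$$

Inserting (10) and absorbing once more, we get $\|u\|_1+t\le22A^{7/5}\|\eta\|_2/\tau\le A^2\|\eta\|_2/\tau$. ∎

## 3 The threshold

### 3.1 Formulation

Theorem 4 uses the particular choice $y=1_K$. Optimizing this choice leads to the following quantity.

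**Definition.** Let $\mathcal C$ be the cone of functions $z:G\to\mathbb R$ with $z=0$ on $K$ and $z\ge0$ on $W$. Put

$$I(k)=\min\{\mathcal D(k\star z):\ z\in\mathcal C,\ 0\le k\star z\le1\}.$$

This is a convex program, determined by $k$, $p$, the window and the grid. The minimum is attained because $k\star\mathcal C$ is a polyhedral cone. The choice $z=q(1-1_K)$ gives the profile $q(1-a_k)$, so $I(k)\le qE/p\le qs^2/p$.

### 3.2 Theoretical analysis

**Theorem 5 (Threshold).** *Let the Assumption hold and write $I=I(k)$.*

*(a) Suppose that $\kappa=1/\min|\hat k|$ is finite. With a suitable $C$ depending only on $p$, put*

$$\Lambda=\log\frac{s\kappa\log N}{\rho\mu},\qquad\Gamma=\exp\big(I+C\sqrt{I\Lambda}+C\Lambda\big).$$

*If $N\ge\Gamma$, then with probability at least $1-1/N$ the bound* (EB) *holds with constant $\Gamma$ on $\{k'\in\Omega_{\mathbf k}:|k'-k|_2\le e^{-C\Lambda}\}$.*

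*(b) Let $k$ be arbitrary and $F\equiv1$. With probability at least $1-Ne^{-I}-q^N$ there is a smooth curve $(k_t,f_t)$, $0\le t\le t_0$, starting at $(k,f)$, such that*

$$k_t\in\Omega_{\mathbf k},\qquad f_t\ge0,\qquad k_t*f_t=k*f,\qquad\tfrac{d}{dt}f_t\big|_{t=0}\ne0 .$$

*In that event* (EB) *fails on every neighbourhood of $k$, for every constant.*

Thus, along any family with $I/\Lambda\to\infty$, the worst-case threshold is $\log N=(1+o(1))I(k)$. Part (b) concerns what the constraints determine. It does not exclude recovery by a method that uses further information on the image.

*Proof of (a).* Let $\pi^*=k\star z^*$ be optimal and write $z^*=q(1-y^*)$. Then $y^*=1$ on $K$ and $y^*\le1$ on $W$. Moreover

$$|y^*|_2\le\kappa|\pi^*-q|_2/q\le C\kappa s.$$

We first create a margin and then localize the profile.

Let $\pi_K$ be the profile (11) for $k_1=k$. Then

$$q(1-a_k)=\tfrac\rho2\,q(1-\mathbf e)+(1-\tfrac\rho2)\pi_K,\qquad\mathcal D(\pi_K)\le Cs^2.$$

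Put $y_1=(1-s^{-2})y^*+s^{-2}1_K$ and $\theta=\rho/(2s^2)$. We obtain

$$q(1-k\star y_1)=\theta q(1-\mathbf e)+(1-\theta)\pi_1,$$

where $\pi_1$ is a convex combination of $\pi^*$ and $\pi_K$ with weight at most $s^{-2}$ on $\pi_K$. Hence $\pi_1(0)=0$ and $\mathcal D(\pi_1)\le I+C$.

For an integer $R\geq1$, let $\chi(x)=\max\{0,1-\operatorname{dist}_\infty(x,W)/R\}$, and set

$$y=\chi y_1,\qquad\pi=q+\chi(\pi_1-q),\qquad V=\operatorname{supp}\chi.$$

Then $\mathcal D(\pi)\le I+C$ by convexity, $|V|\le(s+2R)^2$, and $\pi_\theta=q(1-\chi\cdot(k\star y_1))$. The Lipschitz bound on $\chi$ gives

$$|k\star y-\chi\cdot(k\star y_1)|_2\le(s/R)|y_1|_2\le C\kappa s^2/R.$$

If $|k_1-k|_2|y|_2\le1/2$, we also have $(k_1,y)\ge1/2$ and

$$\Big|\frac{k_1\star y}{(k_1,y)}-k\star y\Big|_2\le Cs|y|_2^2\,|k_1-k|_2.$$

Here $Q\le e^{C\Lambda}$, and $Q$ does not depend on $R$. Take $R=\lceil CQ\kappa s^2\rceil$. Then $(y,\pi,V)$ is a certificate for every $k_1$ in a ball $\mathcal N$ of radius $e^{-C\Lambda}$ about $k$. It satisfies

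$$|V|\le e^{C\Lambda},\qquad M\le\exp\big(I+C\sqrt{I\Lambda}+C\Lambda\big).$$

Shrinking the ball, we may assume that $|\hat k_1|\ge1/(2\kappa)$ on it.

Apply Proposition 3 with $B=\emptyset$ and $D=2\kappa s$ on the net with $\nu=N^{-2}$. To bound $|\psi|_1$, expand

$$\hat v=\sum_{j\ge0}\overline{\hat k_1}\,(1-|\hat k_1|^2)^j .$$

The $j$-th filter is supported in a square of side at most $2s(j+1)$, and its $|\cdot|_2$ norm is at most $(1-(2\kappa)^{-2})^j$. So $|\psi|_1\le|v|_1\le32s\kappa^4$, and

$$S\le e^{C\Lambda}\big(N^{-1/4}+\sqrt{M/N}\big).$$

If the constant in $\Gamma$ is large enough, $N\ge\Gamma$ implies $M\le N$ and $CQDS\le1/2$. Proposition 3 then gives

$$\|u\|_1+t\le CQM\kappa\|\eta_1\|_2\le\tfrac12\Gamma\|\eta_1\|_2 .$$

Since $\Gamma\le N$, (10) yields (EB). ∎

*Proof of (b).* The feasible profile $q(1-a_k)$ lies in $(0,1)$ at every $d\ne0$. Relative entropy has infinite inward slope at $0$ and $1$, so the optimal profile $\pi^*$ lies in $(0,1)$ there too. Define

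$$\lambda(0)=0,\qquad\lambda(d)=\log\frac{p\,\pi^*(d)}{q\,(1-\pi^*(d))}\quad(d\ne0).$$

For $z\in\mathcal C$ and small $t>0$, the profiles $\pi^*+t\,k\star z$ and $(1\pm t)\pi^*$ are feasible. Optimality gives

$$(\lambda*k,z)\ge0\quad(z\in\mathcal C),\qquad(\lambda,\pi^*)=0.$$

The first condition says that $\lambda*k$ vanishes outside $W$ and is nonnegative on $W\setminus K$.

For $d\neq 0$, $\log(p+qe^{\lambda(d)})$ equals $\lambda(d)\pi^*(d)$ minus the $d$-th term of $\mathcal D(\pi^*)$. The term of $\mathcal D(\pi^*)$ at $d=0$ is $\log(1/p)$. So Markov's inequality gives, for each $x$,

$$\mathbb P\big(x\in Z,\ (\lambda*f)(x)\ge0\big)\le p\prod_{d\ne0}(p+qe^{\lambda(d)})=e^{-I}.$$

Hence, with the stated probability, $Z$ is nonempty and $\lambda*f<0$ on $Z$.

Put $\varphi=\lambda-(\sum\lambda)\mathbf e$ and

$$k_t=(\mathbf e+t\varphi)*k,\qquad f_t=(\mathbf e+t\varphi)^{-1}*f=f-t\,\varphi*f+O(t^2),$$

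where the inverse is taken with respect to convolution. For small $t>0$ we have $k_t\in\Omega_{\mathbf k}$. On $Z$ we have $f_t=-t\,\lambda*f+O(t^2)>0$. Outside $Z$, $f_t$ is close to $1$. Finally, $k_t*f_t=k*f$. ∎

## 4 Minimization

### 4.1 The regularization property

Let $\|g_\delta-k*f\|_2\le\delta$ and $|k_\epsilon-k|_2\le\epsilon$. As in [4], put

$$\Omega_{\mathbf f}=\Big\{f'\ge0:\ \textstyle\sum f'=\sum g_\delta\Big\}.$$

In $J$ we average the image terms over the pixels and sum the kernel terms. This convention only rescales the parameters.

In this section we suppose that $f\neq0$ and that (EB) holds with constant $\Gamma$ on $\{k'\in\Omega_{\mathbf k}:|k'-k|_2\le\epsilon_0\}$. Under Theorem 4, one may take for $\epsilon_0$ the radius in (1). It depends neither on $N$ nor on the conditioning of $k$.

**Theorem 6 (Regularization with fixed kernel noise).** *Let $\delta\le\|f\|_1$ and $\epsilon\le\epsilon_0/3$. For $\alpha^{\rm E},\alpha^{\rm TV},\beta\ge0$ put*

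$$\delta_*^2=4\delta^2/\|f\|_1^2+4(\alpha^{\rm E}+\alpha^{\rm TV}+\beta).$$

*If $\gamma>0$ and $\gamma\ge16\delta_*^2/\epsilon_0^2$, then every global minimizer $(k^*,f^*)$ of $J$ on $\Omega_{\mathbf k}\times\Omega_{\mathbf f}$ satisfies*

$$\|f^*-f\|_1+|k^*-k|_2\le\Gamma\,(2\delta_*+\sqrt\gamma\,\epsilon).$$

*In particular, if $\alpha^{\rm E},\alpha^{\rm TV},\beta=O(\delta^2)$ and $\gamma=16\delta_*^2/\epsilon_0^2$, the error is $O(\delta)$ as $\delta\to0$ with $\epsilon$ fixed.*

*Proof.* Let $c_0=\sum g_\delta/\sum f$. Then $|c_0-1|\le\delta/\|f\|_1\le1$ and $c_0f\in\Omega_{\mathbf f}$. At $(k,c_0f)$ the residual is at most $2\delta/\|f\|_1$, and each of the three regularizers is at most $4$. Hence $J(k^*,f^*)\le\delta_*^2+\gamma\epsilon^2$. It follows that

$$|k^*-k|_2\le\epsilon+\sqrt{\epsilon^2+\epsilon_0^2/16}\le\epsilon_0,\qquad\|k^**f^*-k*f\|_2\le\delta+\delta_*+\sqrt\gamma\,\epsilon.$$

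Now apply (EB), noting that $\delta\le\delta_*$. ∎

### 4.2 An algorithm

For a smaller $\epsilon$, still independent of $\delta$, the same order of accuracy is reached by a sequence of convex problems. The scheme is a Gauss–Newton iteration in the spirit of [5]. Let

$$\mathcal F=\{(k',f'):\ k'\in\Omega_{\mathbf k},\ |k'-k_\epsilon|_2\le\epsilon,\ f'\ge0\}.$$

Start from any point of $\mathcal F$, and choose

$$(k^{(j+1)},f^{(j+1)})\in\arg\min_{\mathcal F}\ \|k^{(j)}*f'+(k'-k^{(j)})*f^{(j)}-g_\delta\|_2 .$$

A minimizer exists because the mean of the residual controls $\|f'\|_1$.

**Proposition 7.** *If $2\epsilon\le\epsilon_0$ and $10\Gamma\sqrt N\,\epsilon\le1$, then $d_j=\|f^{(j)}-f\|_1+|k^{(j)}-k|_2$ satisfies $d_j\le2^{-j}d_0+5\Gamma\delta$.*

*Proof.* On $\mathcal F$, the linearization differs from $k'*f'$ by $(k'-k^{(j)})*(f'-f^{(j)})$. The norm of this term is at most $\|f'-f^{(j)}\|_1/(5\Gamma)$. Compare the new iterate with $(k,f)\in\mathcal F$ and apply (EB). This gives $d_{j+1}\le2\Gamma\delta+(2d_j+d_{j+1})/5$, that is, $d_{j+1}\le d_j/2+5\Gamma\delta/2$. ∎

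## 5 Examples

### 5.1 Curved motion

Let $k$ be uniform on the digital parabola

$$K=\{(j,\lfloor j^2/(2s)\rfloor):\ 0\le j<s\}.$$

Fix a shift $d=(d_1,d_2)$ with $d_1\ne0$. If the $j$-th point stays in $K$ under this shift, then $|jd_1/s+d_1^2/(2s)-d_2|<1$. This holds for at most $3s/|d_1|$ values of $j$, so $a_k(d)\le3/|d_1|$. Also $\sum_{d_2}a_k(d_1,d_2)\le1$, and $a_k(0,d_2)=0$ for $d_2\ne0$. Therefore

$$E\le7+6\log s.$$

The number $\rho$ is bounded below by an absolute constant. For $|d_1|\ge4$ we have $a_k(d)\le3/4$. For $1\le|d_1|\le3$, the rise of the curve over $|d_1|$ steps is zero for at least $5s/32-O(1)$ values of $j\le s/4$, and nonzero for at least $s/2-O(1)$ values of $j$. Small $s$ are covered by $\rho\ge1/s$.

Theorem 4 therefore applies as soon as $N\ge(s/\mu)^C$. The radius in (1) is at least $c/s$. The set $\mathcal N(k)$ also contains every admissible $k'$ with $|k'-k|\le\rho k/2$ pointwise. So it allows a constant relative error in every weight along the path.

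### 5.2 Core and halo

Let $k=\frac34\mathbf e+\frac1{4s^2}1_W$. Then $K=W$, $\kappa\le2$ and $\rho\ge1/(4s)$.

Define $\varphi$ by $\varphi*k=s^{-2}1_W$, so that $\sum\varphi=1$ and $|\varphi|_2\le2/s$. Every $z\in\mathcal C$ vanishes on $W$, so every feasible profile $\pi$ has $(\varphi,\pi)=0$. Hence $q=(\varphi,q-\pi)\le(2/s)|\pi-q|_2$, and

$$q^2s^2/2\le I(k)\le qs^2/p.$$

By Theorem 5, for a uniform scene the transition occurs at $\log N=(1+o(1))I(k)$ as $s\to\infty$. Since $E\le s^2$, the exponential dependence on $E$ in Theorem 4 cannot be removed.

This kernel has condition number at most $2$, yet the constraints need exponentially many pixels to calibrate it. The motion blur needs only polynomially many.

## 6 Conclusions & future work

For periodic deblurring with a known kernel window and independently placed dark pixels, we have shown that

- nonnegativity and flux determine every kernel exactly within an explicit neighbourhood, once the image is large enough;
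- global minimizers of the functional of [4] then have error $O(\delta)$ at a small fixed kernel noise level, for suitable parameters;
- the worst-case threshold is $\log N\sim I(k)$ whenever $I(k)$ dominates the logarithmic term $\Lambda$.

Several questions remain open:

- the sharp threshold for badly conditioned or singular kernels;
- practical values of the exponents, which we have not optimized;
- dependent dark pixels and other boundary conditions;
- an efficient algorithm on all of $\mathcal N(k)$. Proposition 7 covers a smaller neighbourhood, and we make no claim about the ADMM schemes of [4].
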